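\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=30mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\tilde K}
\newcommand{\M}{\mathcal M}
\newcommand{\As}{\mathcal A^\star}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Benchmark-Relative Drawdown Duration:\\ the Value under Closed Constraints and an\\ Exact Existence Criterion under Convex Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

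\begin{abstract}
\noindent
In a market with constant coefficients, an investor minimizes the expected discounted time for which the drawdown of wealth relative to a benchmark exceeds a threshold. Sekine and Wunsch solved this problem for compact convex constraints under which the benchmark volatility cannot be matched. We find the value function for every closed constraint set. For closed convex sets, we also determine exactly when an optimal strategy exists in a Brownian filtration. The case in which the investor can keep pace with the benchmark without relative risk is solved directly. In all other cases, the condition is that some optimal recovery exposure is joined to the exposure held just below the threshold by a segment avoiding the origin. The closed-loop equation then has a unique strong solution. When the condition fails, an optimizer either does not exist at all or exists only in the weak formulation. The latter occurs already with one stock and long-only constraints. The criterion extends to finite unions of polyhedra if the Hamiltonian has a unique minimizer at all but finitely many states.
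\end{abstract}

\section{Introduction}

A manager who is judged against an index is harmed by long spells of underperformance as well as by deep ones. One measure of such spells is the expected discounted time during which the ratio of wealth to the benchmark lies more than a fixed fraction below its record. Sekine and Wunsch \cite{SWa} proposed to minimize this quantity. They take the constraint set to be compact and convex, and suppose that no admissible portfolio has the volatility of the benchmark. Their main theorem also needs a growth condition, and it assumes that the closed-loop equation has a unique strong solution. The revised paper \cite[Theorem 4.4]{SWb} drops the growth condition and proves strong well-posedness, but keeps the three hypotheses on the constraints. It is the strongest result on this problem known to us.

Each of the three hypotheses excludes common mandates. An unconstrained investor has a noncompact set of portfolios. Minimum position sizes and limits on the number of holdings destroy convexity. A fund that may hold its index, but must beat it by a margin, can match the benchmark volatility and still fall behind.

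Occupation-time criteria in optimal investment go back to Bayraktar and Young \cite{BY}. Angoshtari, Bayraktar, and Young \cite{ABY} minimize time in drawdown with one unconstrained stock and proportional consumption. Their problem is a special case of ours, and they found that the optimal risk exposure vanishes at the running maximum. Related insurance models are solved in \cite{Br,BS}. The closed-loop equations that arise below resemble two classical equations without strong solutions: that of sticky Brownian motion \cite{Ch,KSS,Wa}, and Tanaka's equation with its asymmetric version \cite{Ba}. Other control problems leading to equations without strong solutions appear in \cite{WZ,CR}.

This paper makes three contributions. First, we compute the value for every closed constraint set and show that it does not depend on the filtration (Theorem~\ref{thm:value}). Second, for closed convex sets we settle the existence of optimal strategies, both in Brownian filtrations and in the weak formulation (Theorems~\ref{thm:value}(2) and~\ref{thm:convex}). There are exactly three obstructions: unbounded leverage, stickiness at the threshold, and reversal of the exposure at the threshold. Third, we extend the criterion to finite unions of polyhedra, where necessity requires unique minimizers outside a finite set of states (Corollary~\ref{cor:poly}). We give no existence criterion for arbitrary nonconvex sets.

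The classical examples do not suffice for the nonexistence statements. Here the noise is multidimensional, the drift jumps, the direction of the exposure varies with the state, and an optimizer need not be Markovian. We therefore prove two nonexistence lemmas for It\^o processes. Both compare a process with a copy driven by slightly altered noise, following Tsirelson \cite{Ts}. The lemma on stickiness extends a theorem of Warren \cite{Wa}. The lemma on reversal is, to our knowledge, new.

Section 2 sets up the model and Section 3 states the problem. Section 4 contains the results, and Section 5 illustrates them with one stock. The proofs are in Appendix A, and the lemmas on stochastic equations are in Appendix B.

\section{Model Setup}

We use the model of \cite{SWa,SWb}. Let $W$ be a $d$-dimensional Brownian motion on a filtered probability space $(\Omega,\mathcal F,\PP,(\mathcal F_t))$ that satisfies the usual conditions. For processes, ``a.e.'' refers to $\mathrm dt\otimes\PP$.

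\subsection{Market, Benchmark, and Control Variable}

There are $n\le d$ stocks with constant drift $\mu\in\R^n$ and volatility $\sigma\in\R^{n\times d}$ of rank $n$. The interest rate is $r_f$, and $\lambda:=\sigma^\top(\sigma\sigma^\top)^{-1}(\mu-r_f\one_n)$. The wealth $\mathcal W$ generated by portfolio weights $\pi$ and the benchmark $B$ satisfy
\[
\frac{\d\mathcal W_t}{\mathcal W_t}=r_f\d t+\pi_t^\top\sigma(\mathrm dW_t+\lambda\d t),\qquad
\frac{\d B_t}{B_t}=\mu_B\d t+\sigma_B^\top\d W_t .
\]
The control is the \emph{exposure} $\alpha_t:=\sigma^\top\pi_t-\sigma_B$. Put $p:=r_f-\mu_B+\sigma_B^\top\lambda$, $q:=\lambda-\sigma_B$, and
\[
\nu(a):=\tfrac12|a|^2,\qquad k(a):=p+q^\top a,\qquad b(a):=k(a)-\nu(a).
\]
Then $L:=\log(\mathcal W/B)$ satisfies $\mathrm dL_t=\alpha_t^\top\d W_t+b(\alpha_t)\d t$.

\subsection{Drawdown and State Variable}

For $x\ge0$, let $\bar L_t:=(L_0+x)\vee\max_{s\le t}L_s$. The logarithmic drawdown $X:=\bar L-L\ge0$ solves
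\begin{equation}\label{eq:X}
\d X_t=-\alpha_t^\top\d W_t-b(\alpha_t)\d t+\d\bar L_t,\qquad X_0=x,
\end{equation}
where $\bar L$ increases only when $X=0$. By the occupation times formula, for each $y\ge 0$,
\begin{equation}\label{eq:level}
\alpha_t=0\quad\text{a.e. on }\{X_t=y\}.
\end{equation}

\subsection{Admissible Controls}

The weights are confined to a set $K\subset\R^n$, so the exposures lie in $\K:=\sigma^\top K-\sigma_B$. The class $\mathscr A_{\K}$ consists of the progressively measurable $\K$-valued processes with $\int_0^t|\alpha_s|^2\d s<\infty$ a.s.\ for all $t$. Our only standing assumption is the following.

\begin{ass}\label{ass}
The set $K$ is nonempty and closed, and $\K\ne\{0\}$.
\end{ass}

The set $\K$ is closed because $\sigma^\top$ is injective. If $\K=\{0\}$, there is nothing to choose and $X_t=(x-pt)^+$. We distinguish three regimes:
\[
\text{(N)}\ \ 0\notin\K;\qquad
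\text{(M$-$)}\ \ 0\in\K,\ p<0;\qquad
\text{(M$+$)}\ \ 0\in\K,\ p\ge0.
\]

\begin{dfn}
The filtration is \emph{Brownian} if it is the usual augmentation of $\sigma(\xi,\hat W_s:s\le t)$. Here $\hat W$ is a finite-dimensional Brownian motion whose first $d$ coordinates are $W$, and $\xi$ is an independent random element of a Polish space.
\end{dfn}

This includes the filtration of $W$, and it also lets the investor randomize. Restarting at a stopping time $\tau$, conditionally on $\tau<\infty$, gives another Brownian filtration, in which the past is absorbed into $\xi$.

\section{Optimization Problem and Decomposition}

Given a threshold $\ell>0$ and a discount rate $\delta>0$, the problem is to find
\begin{equation}\label{eq:MP}
\bar U(x):=\inf_{\alpha\in\mathscr A_{\K}}J(x,\alpha),\qquad
J(x,\alpha):=\E\int_0^\infty e^{-\delta t}\one_{\{X_t>\ell\}}\d t .
\end{equation}
We say that a \emph{weak optimizer} exists if the infimum is attained on some filtered probability space.

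As in \cite{SWa}, we treat the small drawdown region $[0,\ell]$ and the large drawdown region $(\ell,\infty)$ separately. For a candidate value function $U$, write
\begin{equation}\label{eq:D}
D(x,a):=\nu(a)U''(x)-b(a)U'(x)-\delta U(x)+\one_{\{x>\ell\}},\qquad x>0,
\end{equation}
with $U''(\ell):=U''(\ell-)$. In the small region we solve $\min_aD=0$ for the logarithmic derivative $h=U'/U$. In the large region we take $1/\delta-U$ to be exponential.

\begin{rem}
Two features of the HJB problem in \cite{SWa,SWb} can fail here. In regime (M$-$), the condition $U'(0)=0$ is replaced by $|p|U'(0)=\delta U(0)$. For unbounded $K$, the value function may satisfy $\inf_aD(x,a)>0$ at every $x>\ell$.
\end{rem}

\section{Main Results}

For a closed set $C$, let $\Pi_C(z)$ be the set of points of $C$ nearest to $z$. If $C$ is convex, we identify this set with its only element. The segment joining $a$ and $a'$ is denoted by $[a,a']$.

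\subsection{Results for the Small Drawdown Region}

Put $h_0:=0$ in regime (N) and $h_0:=\delta/|p|$ in regime (M$-$). We call the model \emph{passive} if (M$-$) holds and
\[
q^\top a\le(1+h_0)\nu(a)\quad\text{for all }a\in\K .
\]
In that case set $h\equiv h_0$. All other models in these two regimes are called \emph{active}. For them, define $h$ by
\begin{equation}\label{eq:h}
\int_{h_0}^{h(x)}\frac{\d u}{\Phi(u)}=x,\qquad
\Phi(u):=\sup_{a\in\K\setminus\{0\}}\frac{\delta+b(a)u}{\nu(a)}-u^2 .
\end{equation}
In both cases let $\beta:=h/(h'+h^2+h)$ on $(0,\infty)$, and $\beta(0):=\beta(0+)$.

\begin{prop}\label{prop:small}
Assume {\rm(N)} or {\rm(M$-$)}.
\begin{enumerate}
\item[\rm(1)] In an active model, $\Phi$ is finite on $(h_0,\infty)$ and has a first zero $\bar h$ there. Equation \eqref{eq:h} defines an increasing bijection $h:[0,\infty)\to[h_0,\bar h)$, and $h'=\Phi(h)>0$ on $(0,\infty)$.
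\item[\rm(2)] For $x>0$ and $a\in\K$,
\[
G(x,a):=\nu(a)\bigl(h'(x)+h(x)^2\bigr)-b(a)h(x)-\delta\ge0,
\]
with equality exactly on $\Pi_{\K}(\beta(x)q)$. This set contains $0$ if and only if the model is passive.
\item[\rm(3)] In an active model, $\beta$ is strictly increasing with values in $[0,1)$. It is locally Lipschitz on $(0,\infty)$, and on $[0,\infty)$ in regime {\rm(N)}. If $\K$ contains a segment $[0,a_1]$ with $q^\top a_1>0$, then the model is active, $\beta(0)=0$, and $\beta^2$ is Lipschitz on $[0,\ell]$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix A.1.
\end{proof}

For compact convex $K$ in regime (N), the projection formula is due to \cite{SWa}, and the monotonicity of $h$ and $\beta$ to \cite{SWb}.

\subsection{Results for the Large Drawdown Region}

Let $r(a)$ be the positive zero of
\[
f_a(r):=\nu(a)r^2+b(a)r-\delta .
\]
There is no such zero when $a=0$ and $p\le0$, and we then set $r(0):=\infty$. Define the recovery exponent and the set of optimal recovery exposures by
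\[
\bar r:=\inf_{a\in\K}r(a),\qquad \As:=\{a\in\K: r(a)=\bar r\}.
\]

\begin{prop}\label{prop:large}
We have $0<\bar r<\infty$. For $a\in\K$, $f_a(\bar r)\le0$, with equality exactly on $\As$. The set $\As$ is empty if and only if $K$ is unbounded and $k(a)<\delta$ for all $a\in\K$.
\end{prop}
\begin{proof}
See Appendix A.2.
\end{proof}

\subsection{Results for the Main Optimization Problem}

In regimes (N) and (M$-$), define
\begin{equation}\label{eq:U}
U(x):=\begin{cases}
\dfrac{\bar r}{\delta(\bar r+h(\ell))}\exp\Bigl(-\displaystyle\int_x^\ell h(y)\d y\Bigr),&0\le x\le\ell,\\[3mm]
\dfrac1\delta-\dfrac{h(\ell)}{\delta(\bar r+h(\ell))}\,e^{-\bar r(x-\ell)},&x>\ell .
\end{cases}
\end{equation}
Let $\M(x):=\Pi_{\K}(\beta(x)q)$ for $0<x\le\ell$, and $\M(x):=\As$ for $x>\ell$.

\begin{thm}\label{thm:value}
Let Assumption~\ref{ass} hold, let $x\ge0$, and let the filtration be arbitrary.
\begin{enumerate}
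\item[\rm(1)] In regimes {\rm(N)} and {\rm(M$-$)}, $\bar U(x)=U(x)$. A control is optimal if and only if
\begin{equation}\label{eq:opt}
\alpha_t\in\M(X_t)\ \text{a.e. on }\{X_t>0\},\quad\text{and $\bar L$ is constant in regime {\rm(M$-$)}}.
\end{equation}
No control is optimal if $\As=\emptyset$.
\item[\rm(2)] In regime {\rm(M$+$)}, $\bar U(x)=(1-e^{-\bar r(x-\ell)^+})/\delta$. For $x\le\ell$, the control $\alpha\equiv0$ is optimal. For $x>\ell$, an optimal control exists if and only if $\As\ne\emptyset$. It is then optimal to hold any $a^\star\in\As$ until $X$ hits $\ell$, and $0$ afterwards.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.3.
\end{proof}

It remains to decide whether \eqref{eq:opt} can be fulfilled.

\begin{dfn}
Assume (N) or (M$-$). A map $a^*:[0,\infty)\to\K$ is a \emph{projection feedback} if $a^*(x)\in\M(x)$ for all $x>0$ and it has the following form. There are points $0=x_0<\dots<x_N=\ell$, closed convex sets $P_j\subset\K$, and $a^\star\in\As$ such that
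\[
a^*(x)=\Pi_{P_j}(\beta(x)q)\ \text{ on }(x_{j-1},x_j],\qquad a^*(x)=a^\star\ \text{ on }(\ell,\infty).
\]
Moreover, $a^*(0)=a^*(0+)$ in regime (N), and $a^*(0)=0$ in regime (M$-$). A point $y\ge0$ is \emph{singular} if
\[
a^*(y)\ne a^*(y+)\quad\text{and}\quad 0\in[a^*(y),a^*(y+)].
\]
\end{dfn}

\begin{thm}\label{thm:feedback}
Assume {\rm(N)} or {\rm(M$-$)}. Let $a^*$ be a projection feedback, and let $x\ge0$.
\begin{enumerate}
\item[\rm(1)] If there is no singular point, the reflected equation
\begin{equation}\label{eq:closed}
\d X_t=-a^*(X_t)^\top\d W_t-b(a^*(X_t))\d t+\d\bar L_t,\qquad X_0=x,
\end{equation}
has a pathwise unique strong solution, and $\alpha_t=a^*(X_t)$ is optimal.
\item[\rm(2)] If there is a singular point, and $\M(y)$ is a singleton for all but finitely many $y>0$, then no control is optimal in any Brownian filtration.
\item[\rm(3)] A weak optimizer exists whether or not there is a singular point.
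\end{enumerate}
\end{thm}
\begin{proof}
See Appendix A.4.
\end{proof}

\subsection{Geometric Criteria for the Existence of Optimal Strategies}

For convex constraints, no uniqueness assumption is needed.

\begin{thm}\label{thm:convex}
Let $K$ be closed and convex, and assume {\rm(N)} or {\rm(M$-$)}. Put $a_\ell:=\Pi_{\K}(\beta(\ell)q)$. Exactly one of the following holds.
\begin{enumerate}
\item[\rm(I)] There is $a^\star\in\As$ with $0\notin[a_\ell,a^\star]$.
\item[\rm(II)] \emph{Unbounded leverage:} $K$ is unbounded and $k<\delta$ on $\K$.
\item[\rm(III)] \emph{Stickiness:} {\rm(M$-$)} holds, $K$ is bounded, and $q^\top a\le0$ for all $a\in\K$.
\item[\rm(IV)] \emph{Reversal:} {\rm(M$-$)} holds, $a_\ell\ne0$, and $\As=\{-c\,a_\ell\}$ for some $c>0$.
\end{enumerate}
Let $x\ge0$. In case {\rm(I)}, equation \eqref{eq:closed} with
\begin{equation}\label{eq:astar}
a^*(y)=\Pi_{\K}(\beta(y)q)\ \ (y\le\ell),\qquad a^*(y)=a^\star\ \ (y>\ell)
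\end{equation}
has a pathwise unique strong solution, and this feedback is optimal. In case {\rm(II)}, there is no weak optimizer. In cases {\rm(III)} and {\rm(IV)}, a weak optimizer exists, but no control is optimal in any Brownian filtration.
\end{thm}
\begin{proof}
See Appendix A.5.
\end{proof}

\begin{rem}[Relation to Sekine and Wunsch]
If $\K$ is compact and convex and $0\notin\K$, then (I) holds for every $a^\star\in\As$. We thus recover the value, the optimal feedback, and the well-posedness statement of \cite[Theorem 4.4]{SWb}.
\end{rem}

\begin{rem}[Portfolio interpretation]
In case (II), every recovery position can be improved by taking more risk. In case (III), the investor tracks the benchmark until the threshold is reached and takes relative risk only above it, so the drawdown lingers at the threshold. In case (IV), the active position must change sign at every crossing of the threshold. In all three cases the value is approached by the switching strategies of Appendix A.3. These use finitely many exposures and are adapted to $W$.
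\end{rem}

\begin{cor}[Polyhedral mandates]\label{cor:poly}
Let $K$ be a finite union of closed convex polyhedra, and assume {\rm(N)} or {\rm(M$-$)}. A weak optimizer exists if and only if $\As\ne\emptyset$. In that case there is a projection feedback, and the following hold.
\begin{enumerate}
\item[\rm(1)] If $0$ is not in the convex hull of $\K$, then \eqref{eq:closed} has a pathwise unique strong solution and the feedback is optimal.
\item[\rm(2)] If $\M(y)$ is a singleton for all but finitely many $y>0$, then an optimal control exists in a Brownian filtration if and only if the feedback has no singular point.
\end{enumerate}
\end{cor}
\begin{proof}
The set $\K$ is a finite union of polyhedra. The projection onto each of them is piecewise affine, so the squared distance from $tq$ to each is piecewise quadratic in $t$, with finitely many pieces. Hence $[0,1]$ splits into finitely many closed intervals, on each of which a fixed polyhedron is nearest to $tq$. Since $\beta$ is continuous and monotone, this gives a projection feedback whenever $\As\neq\emptyset$. Now apply Theorems~\ref{thm:value} and~\ref{thm:feedback}.
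\end{proof}

This covers finite menus of portfolios, and linear constraints combined with minimum position sizes or a limit on the number of holdings.

\section{Numerical Illustration}

Take $n=d=1$, $\sigma=\lambda=0.2$, and $\delta=0.1$. The benchmark holds a constant weight $\pi_B$ in the stock and earns an additional $1\%$ per year. Then $p=-0.01$ and $q=0.2(1-\pi_B)$. For every $\ell>0$, Theorem~\ref{thm:convex} gives the following.

\begin{center}
\begin{tabular}{ccccl}
$\pi_B$&$K$&$\K$&Case&Optimizer\\\hline
$0.8$&$[0.7,1]$&$[-0.02,0.04]$&(I)&strong feedback\\
$1$&$\R$&$\R$&(II)&none\\
$1$&$[0,1]$&$[-0.2,0]$&(III)&weak only\\
$0.8$&$[0,1]$&$[-0.16,0.04]$&(IV)&weak only
\end{tabular}
\end{center}

The two middle rows follow from $q=0$. In the other two rows, $a_\ell>0$. Also $k<\delta$ on $\K$, so $\bar r>1$ and $\As$ consists of the maximizers of the strictly convex function $qa+(\bar r-1)a^2/2$. In the first row this gives $\As=\{0.04\}$. In the last row, $f_{-0.16}(5)=0.074$ and $f_{0.04}(5)=-0.126$. Hence $r(-0.16)<5<r(0.04)$, and $\As=\{-0.16\}$. Thus a long-only manager who must beat an 80/20 portfolio by one percent a year has no optimal strategy in the market filtration.

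\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:small}}

(1) We have
\[
\Phi(u)+u^2+u=\sup_{a\in\K\setminus\{0\}}\frac{\delta+u\,k(a)}{\nu(a)} .
\]
In regime (N), $1/\nu$ and $k/\nu$ are bounded on $\K$, so the right side is Lipschitz on $[0,\infty)$. In regime (M$-$), it is convex on $(h_0,\infty)$ and at most $u^2|q|^2/(2(|p|u-\delta))$. In both regimes, therefore, $\Phi$ is locally Lipschitz on $(h_0,\infty)$ and tends to $-\infty$ at infinity.

In an active model, some $a\in\K\setminus\{0\}$ satisfies $(\delta+b(a)h_0)/\nu(a)>h_0^2$. Hence $\liminf_{u\downarrow h_0}\Phi(u)>0$. So $\bar h$ exists, and $1/\Phi$ is integrable at $h_0$ but not at $\bar h$. This proves (1).

\medskip\noindent
(2) In an active model, for $a\ne0$,
\[
\frac{G(x,a)}{\nu(a)}=\frac{h(x)}{\beta(x)}-\frac{\delta+h(x)k(a)}{\nu(a)} .
\]
The infimum over $\K\setminus\{0\}$ is zero because $h'=\Phi(h)$. The expression tends to $h/\beta>0$ as $|a|\to\infty$, and in regime (M$-$) it tends to $+\infty$ as $a\to0$. So the infimum is attained. In regime (M$-$) we also have $G(x,0)=|p|h(x)-\delta>0$.

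In a passive model, $G(x,a)=h_0\{(1+h_0)\nu(a)-q^\top a\}$. This is nonnegative on $\K$ and vanishes at $0$.

Thus $\min_{\K}G(x,\cdot)=0$ in both cases. The minimizers are as claimed, since $G(x,a)-\frac{h}{2\beta}|a-\beta q|^2$ does not depend on $a$.

\medskip\noindent
(3) The range and local Lipschitz continuity of $\beta$ follow from the proof of (1). By (2),
\begin{equation}\label{eq:beta}
\frac1{\beta(x)}=\max_{a\in\K\setminus\{0\}}\frac{\delta/h(x)+k(a)}{\nu(a)},
\end{equation}
and the maximum is attained on $\Pi_{\K}(\beta(x)q)$. For $0<x<y$ and $a$ in this set, it follows that
\[
0<\frac1{\beta(x)}-\frac1{\beta(y)}\le\frac{\delta}{\nu(a)}\Bigl(\frac1{h(x)}-\frac1{h(y)}\Bigr).
\]
So $\beta$ is strictly increasing. Since $h'\le h/\beta$, for almost every $x$ we get
\begin{equation}\label{eq:dbeta}
\beta'(x)\le\frac{\delta\,\beta(x)}{\nu(a)h(x)},\qquad a\in\Pi_{\K}(\beta(x)q).
\end{equation}

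Suppose that $[0,a_1]\subset\K$ and $q^\top a_1>0$. Then $q^\top(ta_1)/\nu(ta_1)\to\infty$ as $t\downarrow0$. Hence the model is active, and \eqref{eq:beta} gives $\beta(0)=0$. Choose $t\in(0,1]$ with $c:=|q|-|q-ta_1|>0$. Comparing a nearest point $a$ with $t\beta(x)a_1\in\K$ shows that $|a|\ge c\beta(x)$. By \eqref{eq:dbeta}, $(\beta^2)'\le4\delta/(c^2h_0)$. \qed

\subsection{Proof of Proposition~\ref{prop:large}}

The function $f_a$ is negative on $[0,r(a))$ and positive on $(r(a),\infty)$. It follows that $r:\K\to(0,\infty]$ is continuous, and that $r(a)\to1$ as $|a|\to\infty$. This gives the first two assertions. The infimum of $r$ fails to be attained exactly when $\K$ is unbounded and $r>1$ on $\K$. Finally, $r(a)>1$ is equivalent to $f_a(1)=k(a)-\delta<0$. \qed

\subsection{Proof of Theorem~\ref{thm:value}}

\textbf{Step 1: An identity for the cost.}
Assume (N) or (M$-$). The function $U$ is positive, bounded, and $C^1$. Its derivative is bounded and locally absolutely continuous on $[0,\infty)$, and $U'(0)=h_0U(0)$. From \eqref{eq:D},
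\[
D(x,a)=U(x)G(x,a)\ \ (0<x\le\ell),\qquad
D(x,a)=-\bigl(\tfrac1\delta-U(x)\bigr)f_a(\bar r)\ \ (x>\ell).
\]
By Propositions~\ref{prop:small} and~\ref{prop:large}, $D(x,\cdot)\ge0$ on $\K$, with zero set $\M(x)$.

Apply the It\^o--Tanaka and occupation times formulas to the bounded process $e^{-\delta t}U(X_t)+\int_0^te^{-\delta s}\one_{\{X_s>\ell\}}\d s$. Time spent at $0$ contributes nothing to the $\mathrm dt$-term. Indeed, by \eqref{eq:level} this time is null in regime (N), and in regime (M$-$) the integrand there is a multiple of $|p|U'(0)-\delta U(0)=0$. Localization and monotone convergence give
\begin{equation}\label{eq:id}
J(x,\alpha)=U(x)+\E\int_0^\infty e^{-\delta t}\Bigl(\one_{\{X_t>0\}}D(X_t,\alpha_t)\d t+h_0U(0)\d\bar L_t\Bigr).
\end{equation}
So $J(x,\alpha)\ge U(x)$, with equality exactly under \eqref{eq:opt}. If $\As=\emptyset$, then \eqref{eq:opt} would force $J(x,\alpha)=0<U(x)$, which is impossible.

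\medskip\noindent
\textbf{Step 2: Nearly optimal switching strategies.}
Fix $a^\sharp\in\K\setminus\{0\}$. Define $U^\sharp$ by \eqref{eq:U} with $r(a^\sharp)$ in place of $\bar r$, and define $D^\sharp$ accordingly. Then $D^\sharp=U^\sharp G$ on $(0,\ell]$, and $D^\sharp(\cdot,a^\sharp)=0$ on $(\ell,\infty)$. Identity \eqref{eq:id} holds for $U^\sharp$, $D^\sharp$, and bounded controls.

Let $0<\varepsilon<\ell/2$. We attach exposures to relatively open intervals of $[0,\infty)$.
\begin{itemize}
\item For $y\in(0,\ell)$, choose $a_y\in\M(y)$ and an open interval $I_y\subset(0,\ell)$ around $y$ on which $D^\sharp(\cdot,a_y)\le\varepsilon$.
\item Choose $a_0\in\Pi_{\K}(0)$. Then $G(0+,a_0)=0$, because $h'(0+)=\delta/\nu(a_0)$ in regime (N) and $a_0=0$ in regime (M$-$). Choose $I_0=[0,y_0)\subset[0,\ell)$ with $D^\sharp(\cdot,a_0)\le\varepsilon$ on $(0,y_0)$.
\item Attach $a^\sharp$ to $(\ell-\varepsilon,\infty)$.
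\end{itemize}
These exposures are bounded uniformly in $\varepsilon$, since $0\le\beta\le1$.

Take a finite subcover of $[0,\infty)$. Start with an interval containing $x$ and hold its exposure until $X$ leaves it. Then switch to an interval containing the exit point, and repeat. There are finitely many exit points, so $X$ moves at least a fixed distance between switches. As the coefficients are bounded, the switching times cannot accumulate. This defines a control adapted to $W$.

In regime (M$-$), $\bar L$ is constant under this control. Indeed, only $I_0$ contains $0$, and $X$ rises at speed $|p|$ while $I_0$ is in use. In both regimes, therefore,
\[
J(x,\alpha)\le U^\sharp(x)+\frac\varepsilon\delta
+C\,\E\int_0^\infty e^{-\delta t}\nu(\alpha_t)\one_{(\ell-\varepsilon,\ell]}(X_t)\d t,
\]
where $C:=\sup_{[\ell/2,\ell]}D^\sharp(\cdot,a^\sharp)/\nu(a^\sharp)$. Let $\psi''=\one_{(\ell-\varepsilon,\ell]}$ with $\psi(0)=\psi'(0)=0$, so that $0\le\psi'\le\varepsilon$. By It\^o's formula, the last expectation is at most
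\[
\E\int_0^\infty e^{-\delta t}\bigl(\delta\psi(X_t)+b(\alpha_t)\psi'(X_t)\bigr)\d t .
\]
This is $O(\varepsilon)$, because $\E X_t$ grows at most linearly, uniformly in $\varepsilon$. Hence $\bar U\le U^\sharp$. Letting $r(a^\sharp)\to\bar r$ gives $\bar U\le U$, which proves (1).

\medskip\noindent
\textbf{Step 3: Regime (M$+$).}
Under $\alpha\equiv0$ the drawdown does not increase. This settles $x\le\ell$. For $x>\ell$, let $\tau$ be the hitting time of $\ell$. Then $J(x,\alpha)\ge(1-\E e^{-\delta\tau})/\delta$, with equality if $\alpha=0$ after $\tau$. It\^o's formula and localization yield
\[
\E e^{-\delta\tau}=e^{-\bar r(x-\ell)}+\E\int_0^\tau e^{-\delta t-\bar r(X_t-\ell)}f_{\alpha_t}(\bar r)\d t\le e^{-\bar r(x-\ell)} .
\]
The inequality is strict if $\As=\emptyset$. For a constant exposure $a$ with $r(a)<\infty$, the same computation with $r(a)$ in place of $\bar r$ gives $\E e^{-\delta\tau}=e^{-r(a)(x-\ell)}$. This proves (2). \qed

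\subsection{Proof of Theorem~\ref{thm:feedback}}

In regimes (N) and (M$-$) we have $0\notin\As$. In an active model, $a^*(y)$ and $a^*(y+)$ are therefore nonzero for every $y>0$. This follows from Proposition~\ref{prop:small}(2), since $a^*(y+)\in\M(y)$ for $y<\ell$. Moreover, $a^*$ is Lipschitz on each side of $y$ near $y$.

\medskip\noindent
(1) In a passive model, $a^*$ is piecewise constant, starts at $0$, and ends at $a^\star\ne0$. Its first jump is singular. So the model is active. We apply Lemma~\ref{lem:wp} with $g=-a^*$ and $m=-b(a^*)$. Condition (b) holds at every $y>0$, and in regime (N) condition (a) holds at $0$.

In regime (M$-$), the point $0$ is not singular, so $a^*(0+)=0\in P_1$. The point $a_1:=a^*(x_1)\ne0$ is at least as close to $\beta(x_1)q$ as $0$ is. Hence $q^\top a_1>0$, and $[0,a_1]\subset P_1\subset\K$. By Proposition~\ref{prop:small}(3), $\beta^2$ is Lipschitz. On $[0,x_1]$ we have $|a^*|\le|q|\beta$, and projections are $1$-Lipschitz. Thus both
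\[
|a^*(y)-a^*(z)|^2\quad\text{and}\quad|\nu(a^*(y))-\nu(a^*(z))|
\]
are at most $|q|^2|\beta(y)^2-\beta(z)^2|$ there. Also, $q^\top a^*$ is nondecreasing there, by monotonicity of projections. Since $m=|p|-q^\top a^*+\nu(a^*)$, condition (c) holds at $0$.

The lemma gives a unique strong solution, and this solution satisfies \eqref{eq:opt}.

\medskip\noindent
(2) Suppose that $\alpha$ is optimal in a Brownian filtration, so that \eqref{eq:opt} holds.

\emph{Passive model.} Here $\M$ is constant on $(0,\ell]$ and contains $0$, so it equals $\{0\}$. We use only this fact and the boundedness of $\As$. By \eqref{eq:opt} and \eqref{eq:level}, $X$ rises at speed $|p|$ on every time interval on which it is below $\ell$. It therefore enters $[\ell,\infty)$ at time $t_0=(\ell-x)^+/|p|$ and stays there. The closed set $\As$ is bounded away from $0$. So $Z:=X_{t_0+\cdot}-\ell$ contradicts Lemma~\ref{lem:sticky}.

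\emph{Active model.} By \eqref{eq:level} and \eqref{eq:opt}, $X$ spends no time at any given $y>0$. Hence $\alpha=a^*(X)$ a.e.

If $0$ is singular, then (M$-$) holds, $\bar L$ is constant, and $|a^*|$ is bounded away from zero on $(0,\infty)$. So $Z:=X$ contradicts Lemma~\ref{lem:sticky}.

Otherwise some $y\in(0,\ell]$ is singular. Then $a^*(y+)=-u_+e$ and $a^*(y)=u_-e$ for a unit vector $e$ and numbers $u_\pm>0$. Let $\tau$ be the hitting time of $y$. We claim that $\PP(\tau<\infty)>0$. For $x\le y$, this holds because $J(x,\alpha)=U(x)>0$. For $x>y$, the coefficients are bounded and nondegenerate before $\tau$. For large $\kappa$, the process $e^{-t-\kappa X_t}$ stopped at $\tau$ is then a bounded submartingale, which gives $\E e^{-\tau}>0$.

Choose a nondecreasing $C^2$ function $\psi$ with bounded derivatives, with $\psi'(0)=0$, and with $\psi(z)=z-y$ near $y$. Conditionally on $\tau<\infty$, the process $Z:=\psi(X_{\tau+\cdot})$ has bounded coefficients and no reflection term. It satisfies \eqref{eq:rev} near $Z=0$ by the one-sided Lipschitz bounds, and elsewhere by boundedness. This contradicts Lemma~\ref{lem:rev}.

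\medskip\noindent
(3) By the lifting \eqref{eq:lift} below, it suffices to solve the scalar equation with diffusion coefficient $|a^*|$ and drift $-b(a^*)$, with $\bar L$ constant in regime (M$-$). Suppose that the model is active and $0$ is not singular. Then the verification in (1) applies to $g=|a^*|$, because both one-sided limits of $|a^*|$ are positive at each $y>0$.

Two cases remain. If the model is active and $0$ is singular, put $y:=0$. By \eqref{eq:dbeta}, $a^*$ is then Lipschitz on $(0,x_1]$. If the model is passive, put $y:=\ell$ and replace $a^*$ by $0$ on $[0,\ell]$. After a deterministic initial rise, we may assume $x\ge y$.

We use the usual time change for sticky diffusions; see \cite{EP}. Replace the coefficients at $y$ by their right limits. By Lemma~\ref{lem:wp}, the scalar equation reflected at $y$ has a solution $\hat X$, with regulator $\hat L$ starting from $0$. It spends no time at $y$. Let $\theta$ be the inverse of $t\mapsto t+\hat L_t/|p|$, and set $X:=\hat X_\theta$. Then
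\[
\theta_t=\int_0^t\one_{\{X_s>y\}}\d s,\qquad \hat L_{\theta_t}=|p|\int_0^t\one_{\{X_s=y\}}\d s .
\]
Since $a^*(y)=0$, the process $X+\int b(a^*(X))\d t$ is a continuous local martingale with quadratic variation $\int|a^*(X)|^2\d t$. On an extension of the space, $X$ therefore solves the scalar equation with no reflection term. \qed

\subsection{Proof of Theorem~\ref{thm:convex}}

In regime (M$-$), the set $\K$ contains $[0,a]$ for every $a\in\K$. By Proposition~\ref{prop:small}, three statements are then equivalent: the model is passive; $q^\top a\le0$ on $\K$; and $a_\ell=0$. By Proposition~\ref{prop:large}, (II) is equivalent to $\As=\emptyset$. So the four cases exclude one another.

Suppose that (I) and (II) fail. By convexity, $0\in\K$, so (M$-$) holds. If $a_\ell=0$, then $k\le p<\delta$ on $\K$. Thus $K$ is bounded and (III) holds.

If $a_\ell\ne0$, then $q^\top a_\ell>0$, and every $a\in\As$ is a negative multiple of $a_\ell$. Such an $a$ has $k(a)<\delta$. Hence $\bar r>1$, and $a\mapsto f_a(\bar r)$ is convex. For $a\in\As$ and $0<t<1$ we get
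\[
f_{ta}(\bar r)\le(1-t)f_0(\bar r)=(1-t)(p\bar r-\delta)<0 .
\]
So $\As$ is a singleton and (IV) holds.

For any $a^\star\in\As$, formula \eqref{eq:astar} defines a projection feedback that is continuous on $[0,\ell]$. At $0$ in regime (M$-$), this uses Proposition~\ref{prop:small}(3) in an active model and $a^*=0$ on $[0,\ell]$ in a passive one. So only $\ell$ can be singular.

Case (I) now follows from Theorem~\ref{thm:feedback}(1), and case (II) from Theorem~\ref{thm:value}. Theorem~\ref{thm:feedback}(3) gives the weak optimizers. Nonexistence in case (IV) is Theorem~\ref{thm:feedback}(2). In case (III), $\M=\{0\}$ on $(0,\ell]$ and $\As$ is bounded, so the argument for passive models in Appendix A.4 applies. \qed

\section{Three Lemmas on Scalar Equations}

In this appendix, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Strong Well-Posedness}

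We use the following standard facts.
\begin{itemize}
\item A scalar equation with bounded Borel coefficients, and diffusion coefficient bounded away from zero, has a weak solution that is unique in law \cite[Section 5.5]{KS}.
\item Weak existence and pathwise uniqueness imply strong existence \cite[Section 5.3]{KS}.
\item A continuous semimartingale $Z$ has zero right local time at $0$ if $\int_0^t\one_{\{Z_s>0\}}Z_s^{-1}\d\langle Z\rangle_s<\infty$ a.s.\ for all $t$ \cite[Lemma IX.3.3]{RY}.
\end{itemize}
An equation with noise term $|g(X)|\d W^0$, where $W^0$ is a scalar Brownian motion, can be lifted to one with noise term $g(X)^\top\d W$. Take an independent $d$-dimensional Brownian motion $W^1$, let $\hat g:=g(X)/|g(X)|$ with $0/0:=0$, and put
\begin{equation}\label{eq:lift}
\d W:=\hat g\d W^0+(I-\hat g\hat g^\top)\d W^1 .
\end{equation}

Case (b) of the next lemma uses Le Gall's argument \cite{LG}; for vector noise, compare \cite[Theorem 8.1]{FIKP} and \cite[Theorem 4.5]{SWb}. Case (c) is of Yamada--Watanabe type.

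\begin{lem}\label{lem:wp}
Let $g:[0,\infty)\to\R^d$ and $m:[0,\infty)\to\R$ be bounded, Borel, and constant near infinity. Suppose that each $y\ge0$ has a neighborhood on which one of the following holds.
\begin{enumerate}
\item[\rm(a)] $g$ and $m$ are Lipschitz.
\item[\rm(b)] $y>0$, $g$ is Lipschitz on $\{z\le y\}$ and on $\{z>y\}$, and $0\notin[g(y),g(y+)]$.
\item[\rm(c)] $y=0$, $g(0)=0$, $m(0)>0$, $g$ is $\frac12$-H\"older, and $m$ is the sum of a Lipschitz function and a continuous nonincreasing function.
\end{enumerate}
Then the equation $\mathrm dX=g(X)^\top\d W+m(X)\d t+\d\bar L$, reflected at $0$, has a pathwise unique strong solution from every $x\ge0$. If {\rm(c)} holds at $0$, then $\bar L$ is constant.
\end{lem}

\begin{proof}
Cover $[0,\infty)$ by a half-line on which the coefficients are constant and finitely many small intervals of the three types. Solutions can be concatenated at exit times as in Appendix A.3, and pathwise uniqueness passes from each exit time to the next. So it suffices to treat one interval, with the coefficients extended by constants. Case (a) is classical.

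\emph{Case (b).} We work on $\R$ without reflection. If the interval is small, there is a unit vector $e$ with $e^\top g\ge c$. Weak existence and uniqueness in law follow from the scalar equation and \eqref{eq:lift}.

Let $X,X'$ be solutions with the same noise and starting point. For $u\in[0,1]$, the process $X^u:=uX+(1-u)X'$ has bounded coefficients, and its diffusion vector has norm at least $c$. The Tanaka and occupation times formulas give
\[
\E\int_0^t\one_{\{|X^u_s-y|\le\varepsilon\}}\d s\le C_t\,\varepsilon .
\]
If $X'_s\le y<X_s$ and $X_s-X'_s\ge\varepsilon$, then the set of $u$ with $|X^u_s-y|\le\varepsilon$ has measure at least $\varepsilon/(X_s-X'_s)$. Integrating over $u$ and letting $\varepsilon\downarrow0$, we get
\[
\E\int_0^t\frac{\one_{\{X'_s\le y<X_s\}}}{X_s-X'_s}\d s\le C_t .
\]
For $z'<z$ we have $|g(z)-g(z')|^2\le C(z-z'+\one_{\{z'\le y<z\}})$. So $X-X'$ has no local time at $0$, and by Tanaka's formula $X\vee X'$ is a solution. It has the same law as $X$ and as $X'$. Hence $X=X'$.

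\emph{Case (c).} The extended coefficients are bounded and continuous, so the equation on $\R$ has a weak solution. This solution increases on any time interval on which it is negative. It therefore stays nonnegative, and it solves the reflected equation with $\bar L$ constant.

For two solutions of the reflected equation, the H\"older bound shows that $X-X'$ has no local time at $0$. In Tanaka's formula for $(X-X')^+$, the reflection terms are nonpositive and the drift is at most $C(X-X')^+$. Gronwall's lemma gives pathwise uniqueness.
\end{proof}

\subsection{Nonexistence in Brownian Filtrations}

Let the filtration be generated by $(\xi,\hat W)$. Add an independent copy $\tilde W$ of $\hat W$, and let $(\mathcal G_t)$ be the joint filtration. For a predictable process $\varrho$ with values in $[0,1]$,
\[
\hat W':=\int\varrho\d\hat W+\int\sqrt{1-\varrho^2}\d\tilde W
\]
is a $(\mathcal G_t)$-Brownian motion. So $(\xi,\hat W')$ has the law of $(\xi,\hat W)$.

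Each process below is, up to null sets, a nonanticipating Borel functional of $(\xi,\hat W)$. A prime on a process denotes the same functional of $(\xi,\hat W')$. Primed processes satisfy the same equations and bounds, with $W'$ in place of $W$.

Suppose that $\varrho\to1$ in $\mathrm dt\otimes\PP$-measure on bounded time intervals. Then $\hat W'\to\hat W$ locally uniformly in probability. Since the law is fixed, Lusin's theorem gives, for every real Borel function $F$,
\begin{equation}\label{eq:stable}
F(\xi,\hat W')\to F(\xi,\hat W)\quad\text{in probability}.
\end{equation}
Both proofs derive a contradiction from \eqref{eq:stable}. This is the method of \cite{Ts}, which Warren \cite{Wa} applied to sticky Brownian motion.

\begin{lem}\label{lem:sticky}
Let $c_0,c_1>0$. In a Brownian filtration there is no nonnegative process
\[
Z_t=z_0+\int_0^t\gamma_s^\top\d W_s+\int_0^tm_s\d s
\]
with $z_0\geq 0$ and bounded progressively measurable $\gamma,m$ such that, a.e., $|\gamma|\ge c_0$ on $\{Z>0\}$ and $m=c_1$ on $\{Z=0\}$.
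\end{lem}

\begin{proof}
Suppose that $Z$ exists. As in \eqref{eq:level}, $\gamma=0$ a.e.\ on $\{Z=0\}$. Fix $T>0$ and a constant $\varrho\in(0,1)$. On $O:=\{Z>0,Z'>0\}$, the diffusion matrix of $(Z,Z')$ is at least $(1-\varrho)c_0^2I$.

The function $N_\varepsilon(z,z'):=(z^2+z'^2+\varepsilon)^{1/2}$ is convex. Its gradient has norm at most $1$, and its Laplacian is at least $1/N_\varepsilon$. Applying It\^o's formula and letting $\varepsilon\downarrow0$, we obtain
\begin{equation}\label{eq:corner}
\E\int_0^T\frac{\one_O}{Z_t+Z'_t}\d t<\infty .
\end{equation}

Next apply It\^o's formula to $\phi_\varepsilon(z,z'):=zz'/(z+z'+\varepsilon)$. The second-order term vanishes off $O$, because a coordinate at zero has no diffusion and $\phi_\varepsilon$ vanishes on the axes. On $O$, the Hessian is bounded by $C/(z+z')$. It converges to the Hessian of the concave function $zz'/(z+z')$. The gradient is uniformly bounded, vanishes at the origin, and converges to $(z'^2,z^2)/(z+z')^2$ elsewhere. By \eqref{eq:corner} and dominated convergence, with $0/0:=0$,
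\[
\E\frac{Z_TZ'_T}{Z_T+Z'_T}\le\frac{z_0}2+\E\int_0^T\frac{Z_t'^2m_t+Z_t^2m'_t}{(Z_t+Z'_t)^2}\d t .
\]

Now let $\varrho\uparrow1$. By \eqref{eq:stable}, $(Z',m',\one_{\{Z'=0\}})$ converges in measure to $(Z,m,\one_{\{Z=0\}})$. So the bounded integrand converges in measure to $\frac12m\one_{\{Z>0\}}$. The left side tends to $\frac12\E Z_T$. Therefore
\[
\E Z_T\le z_0+\E\int_0^Tm_t\one_{\{Z_t>0\}}\d t=\E Z_T-c_1\E\int_0^T\one_{\{Z_t=0\}}\d t .
\]
Thus $Z$ spends no time at $0$, and $|\gamma|\ge c_0$ a.e. For large $\kappa$, the process $e^{-t-\kappa Z_t}$ is then a submartingale. This is impossible, since it starts from a positive value and is bounded by $e^{-t}$.
\end{proof}

\begin{lem}\label{lem:rev}
Let $e$ be a unit vector, and let $u_+,u_-,C_0>0$. In a Brownian filtration there is no process $Z_t=\int_0^t\gamma_s^\top\d W_s+\int_0^tm_s\d s$ with bounded progressively measurable $\gamma,m$ such that, a.e.,
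\begin{equation}\label{eq:rev}
\bigl|\gamma_t-\bigl(u_+\one_{\{Z_t>0\}}-u_-\one_{\{Z_t\le0\}}\bigr)e\bigr|\le C_0|Z_t| .
\end{equation}
\end{lem}

\begin{proof}
Suppose that $Z$ exists. We give its copy independent noise during short periods that begin at zeros of $Z$. Each period separates the two processes by order $\varepsilon$, and there are of order $1/\varepsilon$ periods. The constants below do not depend on $\varepsilon$, $j$, or $T$.

\medskip\noindent
\textbf{Step 1: The copy.}
For $\varepsilon>0$, set
\[
T_1:=0,\qquad R_j:=T_j+\varepsilon^2,\qquad T_{j+1}:=\inf\{t\ge R_j:Z_t=0\}.
\]
Let $\varrho:=0$ on $\bigcup_j(T_j,R_j]$ and $\varrho:=1$ elsewhere. By \eqref{eq:rev}, there is $r_0>0$ such that $|\gamma|\ge c$ when $|Z|\le2r_0$. In particular, $Z$ spends no time at $0$. If $Z_t\ne0$, then $\varrho_t=1$ for all small $\varepsilon$. So \eqref{eq:stable} and uniform integrability give, for each $T$,
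\begin{equation}\label{eq:close}
\E|Z_T-Z'_T|\to0\quad\text{as }\varepsilon\downarrow0 .
\end{equation}

\medskip\noindent
\textbf{Step 2: A measure of separation.}
Let $\chi(u):=|u|$ for $|u|\ge1$, and $\chi(u):=(3+6u^2-u^4)/8$ for $|u|\le1$. This function is $C^2$, and $|u|\le\chi(u)\le1$ on $[-1,1]$. For $y,y'>0$, put
\[
s:=\frac{y+y'}2,\quad \omega(s):=\frac{s^2}{2(1+s)},\quad u:=\frac{y-y'}{2\omega(s)},\quad
\phi(y,y'):=s-\omega(s)\chi(u).
\]
Since $\omega\le s/2$, we have $\frac12(y\wedge y')\le\phi\le y\wedge y'$. The gradient of $\phi$ is bounded. Define
\[
Y:=Z^+/u_++Z^-/u_-,\qquad V:=\phi(Y,Y')\one_{\{ZZ'<0\}} .
\]
The process $V$ is continuous, and $0\le V\le C|Z-Z'|$.

Let $Q_j:=\inf\{t\ge R_j:Z_tZ'_t\ge0\}$, so that $Q_j\le T_{j+1}$. On $(R_j,Q_j)$, the processes $Y$ and $Y'$ are positive and are driven by the same noise $W$. Their drifts and their diffusion vectors $g,g'$ are bounded. By \eqref{eq:rev}, $|g-e|\le CY$ and $|g'-e|\le CY'$. So $g_\pm:=(g\pm g')/2$ satisfy $|g_+|\le C$ and $|g_-|\le C(s\wedge1)$.

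With dots denoting derivatives, the second-order term in It\^o's formula for $\phi(Y,Y')$ is
\[
-\frac{\ddot\chi(u)}{2\omega}\,\bigl|g_--u\dot\omega\,g_+\bigr|^2-\frac{\ddot\omega}2\bigl(\chi(u)-u\dot\chi(u)\bigr)|g_+|^2 .
\]
It vanishes for $|u|\ge1$. It is bounded for $|u|\le1$, because $|\dot\omega|\le s\wedge1$, $|\ddot\omega|\le1$, and $(s\wedge1)^2\le4\omega$.

Thus $V$ has bounded coefficients on each of the disjoint intervals $(R_j,Q_j)$, and it vanishes at $Q_j$ when $Q_j<\infty$. Stopping at $Q_j\wedge T$ and summing over $j$ gives
\begin{equation}\label{eq:sum}
\sum_j\E\bigl[V_{R_j}\one_{\{R_j\le T\}}\bigr]\le\E V_T+CT .
\end{equation}

\medskip\noindent
\textbf{Step 3: The gain in one period.}
Let $\tau$ be a $(\mathcal G_t)$-stopping time, and put $\zeta:=(Z_{\tau+\varepsilon^2}-Z_\tau)/\varepsilon$ on $\{\tau<\infty\}$. For small $\varepsilon$, the conditional probability that $Z$ moves by $r_0$ within time $\varepsilon^2$ is $O(\varepsilon^2)$. On $\{|Z_\tau|\le r_0\}$ we therefore have
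\[
|\E[\zeta\mid\mathcal G_\tau]|\le C\varepsilon,\qquad \E[\zeta^2\mid\mathcal G_\tau]\ge c,\qquad \E[\zeta^4\mid\mathcal G_\tau]\le C .
\]
H\"older's inequality gives $\E[|\zeta|\mid\mathcal G_\tau]\ge c$, and hence $\E[\zeta^\pm\mid\mathcal G_\tau]\ge c$. By the Cauchy--Schwarz inequality, for both signs,
\begin{equation}\label{eq:signs}
\PP(\pm\zeta>c\mid\mathcal G_\tau)\ge c\quad\text{on }\{|Z_\tau|\le r_0\}.
\end{equation}
The same holds for $Z'$. It follows that $\PP(|Z'_{\tau+\varepsilon^2}|>c\varepsilon\mid\mathcal G_\tau)\ge c$, whatever the value of $Z'_\tau$. To see this, use \eqref{eq:signs} with the sign of $Z'_\tau$ if $|Z'_\tau|\le r_0$, and Chebyshev's inequality otherwise.

Take $\tau=T_j$, at which $Z=0$. Given $\mathcal G_{T_j}$, the variables $Z_{R_j}$ and $Z'_{R_j}$ are independent. Indeed, they are determined by the increments on $[T_j,R_j]$ of $\hat W$ and of $\tilde W$, respectively. With conditional probability at least $c$, they thus have opposite signs and both exceed $c\varepsilon$ in absolute value. So $\E[V_{R_j}\mid\mathcal G_{T_j}]\ge c\varepsilon$ on $\{T_j<\infty\}$.

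The event $\{R_j\le T\}$ belongs to $\mathcal G_{T_j}$. With $N_T:=\#\{j:R_j\le T\}$, inequality \eqref{eq:sum} gives
\begin{equation}\label{eq:upper}
\varepsilon\,\E N_T\le C\bigl(\E|Z_T-Z'_T|+T\bigr).
\end{equation}

\medskip\noindent
\textbf{Step 4: Counting the periods.}
On $(R_j,T_{j+1})$, the process $Z$ has no zeros, so $|Z|$ has bounded drift there. On $[T_j,R_j\wedge T]$, the conditional expected change of $|Z|$ is at most $C\varepsilon$. At most $N_T+1$ periods begin by time $T$. Hence
\[
\E|Z_T|\le C\varepsilon(\E N_T+1)+CT .
\]
Insert \eqref{eq:upper}, let $\varepsilon\downarrow0$, and use \eqref{eq:close}. This yields $\E|Z_T|\le CT$ for all $T$. On the other hand, \eqref{eq:signs} with $\tau=0$ and $\varepsilon=\sqrt T$ gives $\E|Z_T|\ge c\sqrt T$ for small $T$. This is a contradiction.
\end{proof}

\end{document}
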